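# Root-n Estimation for the Transformation Model with Unknown Link, Length-Biased Data and Covariate Measurement Error of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation model is a standard tool for length-biased survival data, and its covariates are often measured with error. Existing corrections require the link, that is, the distribution of the model error, to be known. They also require outside information on the measurement error, and simulation-extrapolation further requires the exact extrapolation function. In this paper, we show that none of this knowledge is needed. The transformation, the link, the covariate distribution and the covariance matrix of the normal measurement error are all unknown, and each covariate is measured once. Under explicit regularity conditions, we construct an estimator of the normalized regression coefficients that is root-n consistent and asymptotically normal. The transformation is also recovered at the parametric rate, up to one constant, or two under proportional hazards. When the link is known, the scale of the coefficients is estimated as well. The method fits a rank-one kernel to an empirical Fourier transform and uses no bandwidth.

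**Keywords:** Length-biased sampling; measurement error; minimum distance; prevalent cohort; transformation model; unknown link.

## 1. Introduction

A prevalent cohort study enrolls subjects who already have a disease and follows them until failure. Let $T^*$ be the time from onset to failure in the population, let $\mu=E(T^*)$, and let $X^*\in\mathbb R^p$ be a covariate with distribution $G$. For an enrolled subject, write $A$ for the time from onset to enrollment, $T$ for the failure time and $X$ for the covariate. If onsets occur at a constant rate, then
$$P(A\in dr,\,T\in dt,\,X\in dx)=\mu^{-1}I(0<r<t)\,dr\,P(T^*\in dt,\,X^*\in dx),\tag{1}$$
so the sample is length-biased. Follow-up ends at time $C$ after enrollment. We observe $A$, $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$.

The transformation model states that
$$H_0(T^*)=-\beta_0^\top X^*+\epsilon,\tag{2}$$
where $H_0$ is unknown and increasing, and $\epsilon$ is independent of $X^*$. The distribution function $F$ of $\epsilon$ is the *link*. An extreme value link gives the proportional hazards (PH) model, and a logistic link gives the proportional odds (PO) model. Shen et al. (2009) studied (2) with a known link under (1).

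With exact covariates, it is well understood that the link need not be specified. The direction of $\beta_0$ is root-n estimable from ranks (Han 1987; Sherman 1993), and $H_0$ is root-n estimable after normalization (Horowitz 1996; Chiappori et al. 2015).

In practice, $X$ is often replaced by a surrogate
$$W=X+\eta,\qquad \eta\sim N(0,\Sigma_0).\tag{3}$$
Corrections that use the special form of the link exist for the PH model (Nakamura 1992; Huang and Wang 2000) and the PO model (Sinha and Ma 2016). For a general known link, the available methods use a known error variance (Cheng and Wang 2001), replicates (Sinha and Ma 2014) or instruments (Sudheesh et al. 2022).

Our starting point is Chen (2020), who treated (1)–(3) together by simulation-extrapolation. The theory in that paper assumes that $F$, $\Sigma_0$ and the extrapolation function are all known. Its application to the Worcester Heart Attack Study shows why these assumptions matter. With no replicates or validation data, the analysis had to be repeated over two links and several postulated error variances.

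Much less is known when the link is unspecified. Carroll and Li (1992) estimate the direction of $\beta_0$, but they need a linearity condition on $G$ and information on the error. The error variance can be identified from single measurements when the response is not transformed (Reiersøl 1950; Bickel and Ritov 1987; Schennach and Hu 2013). On the other hand, normal measurement error typically reduces the rate for an unknown function to a power of $\log n$ (Fan and Truong 1993). Model (2) contains three unknown functions, $H_0$, $F$ and $G$, so a parametric rate is far from evident.

In this paper, we prove that the parametric rate is attained with $H_0$, $F$, $G$ and $\Sigma_0$ all unknown. To our knowledge, this is new even for uncensored random samples with known $\Sigma_0$. The main step is a global Lipschitz bound for the parameter in terms of the lack of fit of a rank-one kernel.

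Section 2 presents the estimator and the theorems. Section 3 verifies the conditions for common models, and Section 4 contains a discussion. The conditions and proofs are in the appendices.

## 2. Main Results

When $F$ is unknown, the location and scale in (2) are arbitrary. We fix them by $|\beta_0|=1$ and $H_0(1)=0$. Throughout, $S=S(X^*)=-\beta_0^\top X^*$.

### 2.1 Construction of the Estimating Function

Let $(Y_j,A_j,\delta_j,W_j)$, $j=1,\dots,n$, be the sample, and put $w(t)=\int_0^tP(C>r)\,dr$. Integrating (1) over the truncation time gives the weighting identity of Shen et al. (2009):
$$E\{\delta\, g(Y,W)/w(Y)\}=\mu^{-1}E\{g(T^*,X^*+\eta)\}.\tag{4}$$
Fix a constant $\theta>0$. For a nondecreasing function $H$ and $(s,u)\in\mathbb R\times\mathbb R^p$, define
$$\Phi_H(s,u)=\mu^{-1}E\big[\exp\{(\theta+is)H(T^*)+iu^\top X^*\}\big].$$
The factor $e^{\theta H}$ offsets the large weights that (4) gives to short failure times. By (2),
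$$\Phi_{H_0}(s,u)=a_0(s)\gamma_0(u-s\beta_0),\qquad a_0(s)=Ee^{(\theta+is)\epsilon},\quad \gamma_0(v)=\mu^{-1}Ee^{\theta S+iv^\top X^*}.\tag{5}$$
Thus $\Phi_{H_0}$ has rank one in the coordinates $(s,v)=(s,u-s\beta_0)$.

Measurement error multiplies $\Phi_H$ by $e^{-u^\top\Sigma_0u/2}$. For a candidate $\xi=(\beta,H,\Sigma,a,\gamma)$, the population estimating function is therefore
$$\Psi(\xi)(s,u)=e^{-u^\top\Sigma_0u/2}\,\Phi_H(s,u)-e^{-u^\top\Sigma u/2}\,a(s)\gamma(u-s\beta).\tag{6}$$
We regard it as an element of the real Hilbert space $\mathcal H$ of complex functions with norm
$$\|y\|^2=\iint\frac{|y(s,u)|^2}{\theta^2+s^2}\,\phi(u)\,ds\,du,$$
where $\phi$ is the standard normal density. We set $\|\Psi(\xi)\|=\infty$ if the integral diverges.

Normal error leaves only a band of bounded $u$ estimable at the parametric rate, but it does not restrict $s$. A rapidly oscillating error in $H$ appears in this band at large $s$. In a rank-one kernel, the row at $s$ is proportional to the rows at lower frequencies. We shall require that the proportionality factors be bounded, and this makes such an error detectable.

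### 2.2 Corrected Estimator

The procedure has three stages.

**Stage 1 (Weighting).** Let $\widehat w$ be the integral of the Kaplan–Meier estimator of $P(C>\cdot)$ computed from $(Y_j-A_j,1-\delta_j)$. Put
$$\widehat\Phi_H(s,u)=\frac1n\sum_{j=1}^n\frac{\delta_j}{\widehat w(Y_j)}\exp\{(\theta+is)H(Y_j)+iu^\top W_j\}.$$

**Stage 2 (Parameter space).** Choose a constant $M_\Sigma$, continuous increasing bijections $H_-<H_+$ from $(0,\infty)$ to $\mathbb R$, and a bounded positive function $\kappa$ on $[0,\infty)$. None of these depends on $n$. Let $\Xi$ consist of all $\xi$ with the following properties.

- $|\beta|=1$, and $\Sigma$ is a symmetric matrix with norm $|\Sigma|\le M_\Sigma$.
- $H$ is nondecreasing, $H(1)=0$ and $H_-\le H\le H_+$.
- $a$ and $\gamma$ are locally square-integrable complex functions, and
$$|a(\pm s)|^2\le\kappa(r)\int_r^{r+1}|a(\pm(s-l))|^2\,dl\qquad\text{for } r\ge0,\ s\ge r+1.\tag{7}$$

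Restriction (7) says that $|a|$ cannot become large again after being small over a unit interval.

**Stage 3 (Estimation).** Define
$$\widehat\Psi(\xi)(s,u)=\widehat\Phi_H(s,u)-e^{-u^\top\Sigma u/2}a(s)\gamma(u-s\beta).$$
Let $\widehat\xi=(\widehat\beta,\widehat H,\widehat\Sigma,\widehat a,\widehat\gamma)$ be any point of $\Xi$ with $\|\widehat\Psi(\widehat\xi)\|\le\inf_\Xi\|\widehat\Psi\|+n^{-1}$.

The criterion is related to minimum distance from independence (Brown and Wegkamp 2002; Linton et al. 2008). Here the transformation is nonparametric, and the two factors are fitted under (7) instead of being set equal to empirical marginals.

### 2.3 Theoretical Results

The first result is deterministic.

**Theorem 2.1.** *Under Conditions (C1)–(C5) in Appendix A, there is a constant $M$ such that*
$$|\beta-\beta_0|+|\Sigma\beta-\Sigma_0\beta_0|\le M\|\Psi(\xi)\|\qquad\text{for all }\xi\in\Xi.$$

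We say that we are in the *PH case* if $1-F(y)=\exp(-\lambda e^{ky})$ for some $\lambda,k>0$. The estimator does not use this information.

**Theorem 2.2.** *Under Conditions (C1)–(C5), as $n\to\infty$:*

1. *$\widehat\beta-\beta_0$ and $\widehat\Sigma\widehat\beta-\Sigma_0\beta_0$ are $O_p(n^{-1/2})$.*
2. *$\widehat H(t)\xrightarrow{p}H_0(t)$ for every $t>0$.*
3. *$\sqrt n(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\Omega)$, where $\Omega$ is given after (B.12) and does not depend on the choices in Stage 2.*
4. *Outside the PH case, for every compact interval $J\subset(0,\infty)$,*
$$\inf_{c}\int_J(\widehat H-H_0-c)^2\,dH_0=O_p(n^{-1}).$$
*In the PH case, $\inf_{c_1,c_2}\int_J(e^{k\widehat H}-c_1e^{kH_0}-c_2)^2\,dH_0=O_p(n^{-1})$.*

The second constant in the PH case reflects the lack of memory of that model. Away from $t=0$, adding a constant to the cumulative baseline hazard has the same effect as reweighting $G$.

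Now suppose that $F$ is known, as in Chen (2020). Drop the normalizations of $\beta$ and $H$, and fix $a=a_0$. Let $\beta$ range over a compact set that excludes $0$ and has $\beta_0$ in its interior.

**Theorem 2.3.** *Suppose that $F$ is known and that (C1)–(C4) hold for some $\kappa$ with $\kappa(r)\to0$. Then Theorem 2.1 and Theorem 2.2(1)–(3) hold for the unnormalized $\beta_0$ and $H_0$. Condition (C5) is not needed.*

The proofs also cover an ordinary uncensored random sample. In that case, replace $\delta_j$, $w$, $\widehat w$, $\mu$ and the denominator in (C2) by one.

## 3. Examples

**A default choice.** Take a large constant $M$ and set $M_\Sigma=M$ and $\theta=1/(2M)$. Let
$$H_+(t)=M+\max(M\log t,\ M^{-1}\log t),\qquad H_-(t)=-H_+(1/t).$$
The moment condition in (C2) then holds whenever $\mu<\infty$ and $T^*$ has a bounded density near zero. In particular, $E(1/T^*)$ may be infinite, as it is for a constant baseline hazard.

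**Standard links.** Let $k$ be the reciprocal scale of $\epsilon$ and put $z=(\theta+is)/k$. For the PH model, $|a_0(s)|\propto|\Gamma(1+z)|$. For the logarithmic family $1-F(y)=(1+\lambda e^{ky})^{-\alpha}$, which contains the PO model, $|a_0(s)|\propto|\Gamma(1+z)\Gamma(\alpha-z)|$. In both cases, Stirling's formula gives $|a_0(s)|\asymp(1+|s|)^{c}e^{-c'|s|}$ with $c'>0$. Hence (C4) holds with $\kappa(r)=K/(1+r)$ for all large $K$.

**A dense family of links.** Suppose that $F$ is a finite mixture of normal distributions with a common variance $\sigma^2$. Then $|a_0(s)|$ is $e^{-\sigma^2s^2/2}$ times the modulus of a trigonometric polynomial. The $L^2$ norm of this polynomial over unit intervals is bounded below, by linear independence of the exponentials. So (C4) holds with $\kappa$ of the same form. These mixtures include the probit link and are dense in total variation among all distributions with a density.

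All the links above satisfy the conditions on $f$ in (C3). They may be combined with any smooth positive covariate density on a box, with or without discrete covariates, as in (C5)(a).

**Links of finite smoothness.** For Laplace errors, $|a_0(s)|\asymp(1+s^2)^{-1}$, so (C4) holds with a constant $\kappa$. Condition (C5)(b) then holds whenever $G$ has a density and the function $Q(s)$ defined there is of exact order $s^{-c}$ for some $c>0$.

## 4. Discussion

We have shown that root-n inference in the transformation model with normal measurement error requires neither the link, nor the error variance, nor an extrapolation function. Since Theorem 2.2 provides a limit distribution, subsampling (Politis and Romano 1994) gives valid confidence intervals for any contrast with positive limiting variance.

The prevalent design is useful here. The weight $w(t)$ is positive for every $t>0$, so (4) recovers the entire distribution of $T^*$ from a study of finite duration. Our argument does not cover an incident cohort with finite follow-up.

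Several questions remain. The limit theorems hold at a fixed distribution, and we do not claim uniformity or efficiency. Identification of $\Sigma_0\beta_0$ uses both the normality of $\eta$ and the boundedness of $X^*$. Finally, the criterion is not convex, and we have not studied its computation or its finite-sample performance.

## Appendix A. Regularity Conditions

**(C1)** The observations are independent and follow (1)–(3), with $\mu<\infty$. The function $H_0$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$. The variables $(A,T,X)$, $\eta$ and $C$ are mutually independent. For some $\tau\in(0,\infty)$, $C\le\tau$ and $P(C=\tau)>0$.

**(C2)** $|\Sigma_0|<M_\Sigma$, $H_-<H_0<H_+$, and $E\{e^{2\theta H_+(T^*)}/\min(T^*,1)\}<\infty$.

**(C3)** The support $\mathcal X$ of $G$ is compact, and $X^*$ has a nonsingular covariance matrix. The index $S$ has no atoms and is nonconstant on some line segment contained in $\mathcal X$. The link has a positive, bounded, continuous density $f$. Outside a compact set, $f$ is continuously differentiable, and $(\log f)'$ has limits in $[-\infty,\infty]$ at $\pm\infty$.

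**(C4)** The function $a_0$ satisfies (7) with $\kappa/2$ in place of $\kappa$.

**(C5)** One of the following holds.

- **(a)** $\kappa(r)\to0$ as $r\to\infty$, and at least two coordinates of $\beta_0$ are nonzero. The set $\mathcal X$ is a product of intervals and finite sets. With respect to the product of Lebesgue and counting measures, $G$ has a positive density on $\mathcal X$ that is $C^{2p}$ up to the boundary in the continuous coordinates.
- **(b)** $\log f$ is Lipschitz and $G$ has a Lebesgue density. For some $M_0$, the function $Q(s)=\int_{|u|\le1}|\gamma_0(u-s\beta_0)|^2du$ satisfies $Q(s')\le M_0Q(s)$ whenever $s'\ge s\ge0$.

Condition (C1) describes the sampling scheme and allows $\Sigma_0$ to be singular, so some covariates may be exact. Conditions (C2) and (C4) place the truth in the interior of $\Xi$. A continuous index, as in (C3), is customary for an unknown link even without measurement error. Condition (C5) separates oscillations of $H$ from oscillations of $F$. The estimator uses neither the support nor the smoothness of $G$.

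## Appendix B. Proofs

We write $X$ for $X^*$ and $M$ for constants that may change from line to line. Probabilities are outer probabilities where necessary. For a measure $\pi$, put $\pi(c)=\int c\,d\pi$ and $\widehat\pi(u)=\pi(e^{iu^\top x})$.

Let $f_Z$ be the density of $Z=H_0(T^*)=S+\epsilon$. The conditional distribution of $X$ given $Z=z$ is
$$\pi_z(dx)=f\{z-S(x)\}\,G(dx)/f_Z(z),$$
and it is continuous in $z$ in total variation. Put $\bar F=1-F$ and $m=\bar F/f$. The function $m$ is not constant, since a hazard function is integrable at $-\infty$. Let $\mathcal K$ be the span of $1$ and $e^{-kz}$ in the PH case, and the span of $1$ otherwise.

By (C2) and (C3), $Ee^{2\theta\epsilon}<\infty$. Hence $a_0$ is real analytic and belongs to $L^2(\mathbb R)$. The function $\gamma_0$ is real analytic with bounded derivatives. Both are nonzero almost everywhere.

Call $c(x)=\int\chi(v)e^{iv^\top x}dv$ *band-limited* if $\chi\in C_c^\infty$. Such functions are dense in the Schwartz space, and therefore in $C$ and $C^1$ on compact sets.

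For a real $D\in L^2(\mathbb R)$, a vector $b$ and a symmetric matrix $V$, define $L(D,b,V)\in\mathcal H$ by
$$e^{u^\top\Sigma_0u/2}L(s,u)=(\theta+is)\int e^{isz}D(z)\widehat\pi_z(u)\,dz+s\,a_0(s)\,b^\top\nabla\gamma_0(v)+\tfrac12u^\top Vu\,a_0(s)\gamma_0(v).$$
Here $v=u-s\beta_0$, and the integral is an $L^2$ Fourier transform. Let $\mathcal N$ consist of all $N\in\mathcal H$ of the form
$$e^{u^\top\Sigma_0u/2}N(s,u)=a_0(s)\dot\gamma(v)+\dot a(s)\gamma_0(v),\qquad \dot a,\dot\gamma\in L^2_{\rm loc}.$$

### B.1 Preliminary Lemmas

**Lemma B.1.** *If $\xi_n\in\Xi$ and $\|\Psi(\xi_n)\|\to0$, then $\beta_n\to\beta_0$, $H_n\to H_0$ pointwise, and $(\Sigma_n-\Sigma_0)\beta_n\to0$.*

*Proof.* By compactness and Helly's theorem, it suffices to identify the limit $(\beta,H,\Sigma)$ of a convergent subsequence. Put $\Lambda=\Sigma-\Sigma_0$ and $K(s,v)=\Phi_H(s,v+s\beta)$. By dominated convergence, the kernels $K_n(s,v)=a_n(s)\gamma_n(v)$ converge in $L^2_{\rm loc}$ to $K(s,v)\exp\{(v+s\beta)^\top\Lambda(v+s\beta)/2\}$.

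Every rank-one kernel satisfies the tetrad identity of factor analysis (Anderson and Rubin 1956),
$$K_n(s,v)K_n(s',v')=K_n(s,v')K_n(s',v).\tag{B.1}$$
The identity passes to the limit, where it holds everywhere by continuity. Taking $(s',v')=(0,0)$ gives
$$K(s,v)K(0,0)\,e^{s\,v^\top\Lambda\beta}=K(s,0)K(0,v).$$

The function $K$ is bounded, and $K(s,0)\ne0$ for small $s$ of either sign. Hence $|K(0,v)|\le Me^{-|v^\top\Lambda\beta|/M}$. Consider the probability measure tilted by $e^{\theta H(T^*)}$. If $\Lambda\beta\neq0$, the bounded variable $(\Lambda\beta)^\top X$ would have a real analytic density under this measure, which is impossible. So $\Lambda\beta=0$.

It follows that $H(T^*)+\beta^\top X$ and $X$ are independent under the tilted measure. The tilt is a product of functions of these two variables, so they are also independent under the original measure.

Put $\varphi=H\circ H_0^{-1}$. For $G$-almost all $x$, the nondecreasing maps $y\mapsto\varphi\{y+S(x)\}+\beta^\top x$ carry $F$ to the same distribution. They therefore agree almost everywhere. Since $S$ has no atoms, the measure $d\varphi$ is invariant under a dense group of translations, so $\varphi(z)=\sigma z+c$ with $\sigma\ge0$. Then $(\beta-\sigma\beta_0)^\top X$ is constant, which gives $\beta=\sigma\beta_0$. The normalizations give $\sigma=1$ and $c=0$. ∎

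**Lemma B.2.** *Write $D(z)=e^{\theta z}h(z)f_Z(z)/\mu$. If $L(D,b,V)\in\mathcal N$, then $V\beta_0=0$, and there is $\sigma\in\mathbb R$ such that $b=\sigma\beta_0$ and $h(z)-\sigma z\in\mathcal K$.*

*Proof.* Take $\alpha,\chi\in C_c^\infty$ with $\int\alpha a_0=\int\chi\gamma_0=0$. Put $g(y)=\int\alpha(s)e^{isy}ds$ and $c(x)=\int\chi(v)e^{iv^\top x}dv$. The constraints mean that $E\{e^{\theta\epsilon}g(\epsilon)\}=0$ and $E\{e^{\theta S}c(X)\}=0$.

Integrate $e^{u^\top\Sigma_0u/2}L$ against $\alpha(s)\chi(v)$. The result is zero because $L\in\mathcal N$. Put $\omega=V\beta_0$. In the expansion of $u^\top Vu/2$ in $(s,v)$, only the cross term $s\,\omega^\top v$ contributes. We obtain
$$\int f(y)J_c(y)\{e^{\theta y}g(y)\}'\,dy=0,$$
where
$$J_c(y)=E\Big(e^{\theta S}\big[\{h(y+S)+b^\top X\}c(X)-\omega^\top\nabla c(X)\big]\Big).$$

Since $D\in L^2$ and $S$ is bounded, the integrals of $e^{\theta y}f|J_c|$ over unit intervals are uniformly bounded. The integral above is therefore a continuous functional of $g$ on the Schwartz space. By density, it is a multiple of $\int fe^{\theta y}g$. Thus $(fJ_c)'$ is a multiple of $f$, and $fJ_c$ is a multiple of $\bar F$ plus a constant. The bound on unit intervals, applied at $+\infty$, forces this constant to vanish. By density again,
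$$J_c\in\operatorname{span}(m)\quad\text{for all }c\in C^1\text{ with }E\{e^{\theta S}c(X)\}=0.\tag{B.2}$$

Integrate (B.2) against a function in $C_c(\mathbb R)$ that has integral one and annihilates $m$. After centering, we obtain a bounded function $\varrho$ such that
$$E(e^{\theta S}\omega^\top\nabla c)=E(e^{\theta S}\varrho c)\qquad\text{for every }c\in C^1.$$
Taking $c(x)=e^{r\omega^\top x}$ gives $r|\omega|^2\le\sup|\varrho|$ for all $r$. Hence $\omega=0$.

Now let $e^{\theta S}c\,dG$ approach the difference of the point masses at $x,x'\in\mathcal X$. Translation is continuous in $L^1_{\rm loc}$, so
$$h\{\cdot+S(x)\}-h\{\cdot+S(x')\}+b^\top(x-x')\in\operatorname{span}(m).\tag{B.3}$$
Differentiate (B.3), as a distribution, along the segment in (C3). This gives a constant $\sigma$ such that $h'(\cdot+r)-\sigma\in\operatorname{span}(m)$ for all $r$ in an interval.

Either $h'=\sigma$, or all small translates of $m$ are proportional to $m$. In the second case $m$ is exponential, so we are in the PH case and $h'-\sigma$ is a multiple of $e^{-kz}$. In both cases $h(z)-\sigma z\in\mathcal K$. Substituting in (B.3), the constant function $(b-\sigma\beta_0)^\top(x-x')$ lies in $\operatorname{span}(m)$ and must vanish. Thus $b=\sigma\beta_0$. ∎

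To absorb the directions in $\mathcal K$, we introduce a reference family. Let $\zeta=(\zeta_1,\zeta_2)$, with the convention that the factor involving $\zeta_2$ is absent outside the PH case. Define
$$a^\zeta(s)=e^{(\theta+is)\zeta_1}a_0(s),\qquad\gamma^\zeta(v)=\mu^{-1}E\{e^{\theta S+iv^\top X}\exp(\zeta_2e^{-kS})\}.$$

**Lemma B.3.**

1. *For each $s$ there is a continuous $c$ with $E\{c(X)e^{(\theta+is)S}\}\ne0$ and $\pi_z(c)\to0$ as $|z|\to\infty$.*
2. *Under (C5)(b), $\sup_z|\widehat\pi_z(u)|\to0$ as $|u|\to\infty$.*
3. *There are a ball $\mathbb B\subset\mathbb R^p$, a bounded Hermitian form $q$ on $L^2(\mathbb B)$ and $q_0>0$ with two properties. First, $q(\widehat\pi)\ge q_0$ for every probability measure $\pi$ on $\mathcal X$ within a fixed small total variation distance of a mixture of the $\pi_z$. Second, $q\{\gamma^\zeta(\cdot-s\beta_0)\}\le0$ whenever $|s|^{-1}+|\zeta|$ is small enough.*

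*Proof.* (1) Put $\theta_\pm=-\lim_{y\to\pm\infty}(\log f)'(y)$. Integrability gives $\theta_-\le0$ and $\theta_+\ge2\theta$. If $\theta_\pm$ is finite, then $\pi_z$ converges in total variation to a multiple of $e^{\theta_\pm S}G$ as $z\to\pm\infty$. If it is infinite, then under $\pi_z$ the index converges in probability to $\max_{\mathcal X}S$ or $\min_{\mathcal X}S$.

The two extreme level sets of $S$ are closed and $G$-null. Continuous functions that vanish on them therefore separate the points of $L^1(G)$. Moreover, $e^{(\theta+is)S}$ is not in the span of those $e^{\theta_\pm S}$ that have finite exponents. So some such function annihilates the latter but not $e^{(\theta+is)S}$, and it has the required properties.

(2) The functions $d\pi_z/dG$ are uniformly bounded and uniformly Lipschitz. Hence the Lebesgue densities of the $\pi_z$ form a relatively compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on such a set.

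(3) Under (C5)(b) we are not in the PH case, so $\gamma^\zeta=\gamma_0$. Take
$$q(y)=\int_{|u|\le1}\big\{|y(u)|^2-M_0|y(u+r\beta_0)|^2-M_0|y(u-r\beta_0)|^2\big\}\,du.$$
For $y=\widehat\pi$, the first term is bounded below because $\mathcal X$ is bounded. By part (2), the other terms are small for a large fixed $r$. Since $Q$ is even,
$$q\{\gamma_0(\cdot-s\beta_0)\}=Q(s)-M_0Q(s-r)-M_0Q(s+r)\le0\qquad(|s|\ge r).$$

Under (C5)(a), let $d\ge1$ be the number of continuous coordinates with nonzero coefficients. Define a *face* by fixing each of these coordinates at an endpoint and each discrete coordinate at one of its values. The faces $E_1,E_2,\dots$ are finitely many disjoint compact sets, and $S$ is constant on each. Integrating by parts twice in each of the $d$ coordinates gives, for every fixed smooth $c$,
$$s^dE\{c(X)e^{(\theta+is)S}\exp(\zeta_2e^{-kS})\}=\sum_je_j(s)\sigma_j(c)+O(|s|^{-1}+|\zeta|).\tag{B.4}$$
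Here $|e_j(s)|=1$, and $\sigma_j$ is a nonzero finite positive measure on $E_j$ that does not depend on $s$.

Two coefficients are nonzero, so on some face, say $E_1$, the index takes a value $S_1$ strictly between its extremes. The description of $\pi_z$ in part (1), together with its continuity in $z$, shows that
$$\sup_z\pi_z(|S-S_1|\le\iota)\to0\qquad\text{as }\iota\to0.$$
We can thus choose a continuous $c_1\ge0$, supported near $E_1$ and vanishing on the other faces, such that
$$\sigma_1(c_1)=2\sum_j\sigma_j(1),\qquad\sup_z\pi_z(c_1)\le\tfrac14.$$
Approximate $1$ and $c_1$ uniformly on $\mathcal X$ by band-limited functions, with corresponding $\chi_0$ and $\chi_1$, and set $q(y)=|\int\chi_0y|^2-|\int\chi_1y|^2$. If the approximation is close enough, then $q(\widehat\pi)\ge1/2$, and (B.4) gives the second property. ∎

### B.2 Proof of Theorem 2.1

We use the compactness–uniqueness method familiar from elliptic equations. The left side of the asserted inequality is bounded on $\Xi$. It therefore suffices to consider sequences $\xi_n\in\Xi$ with $\|\Psi(\xi_n)\|\to0$, to which Lemma B.1 applies.

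**Step 1: Reduction.** Let $P_n$ be the orthogonal projection onto $\beta_n^\perp$, and put $\Lambda_n=P_n(\Sigma_n-\Sigma_0)P_n$. Replace $\Sigma_n$ by $\Sigma_n-\Lambda_n$ and $\gamma_n(v)$ by $\gamma_n(v)e^{-v^\top\Lambda_nv/2}$. This changes neither $\Psi(\xi_n)$ nor $\Sigma_n\beta_n$. Now $P_n(\Sigma_n-\Sigma_0)P_n=0$, and hence $\Sigma_n\to\Sigma_0$.

Put $\psi_n(z)=H_0(\sup\{t:H_n(t)\le z\})$, which converges to $z$ locally uniformly. Define the measures
$$\nu_n(z,dx)=\mu^{-1}\bar F\{\psi_n(z)-S\}G(dx),\qquad\nu^\zeta(z,dx)=\mu^{-1}\bar F(z-\zeta_1-S)\exp(\zeta_2e^{-kS})G(dx).$$
The transform $\nu\mapsto(\theta+is)\iint e^{(\theta+is)z+iu^\top x}\nu(z,dx)\,dz$ maps them to $\Phi_{H_n}(s,u)$ and $a^\zeta(s)\gamma^\zeta(u-s\beta_0)$, respectively.

The derivatives of $\nu^\zeta(z,\mathcal X)$ at $\zeta=0$ form a basis of $f_Z\mathcal K$. By the inverse function theorem, there are $\zeta_n\to0$ such that $d_n(z)=\nu_n(z,\mathcal X)-\nu^{\zeta_n}(z,\mathcal X)$ satisfies
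$$\int_0^1d_n(z)h(z)\,dz=0\qquad\text{for all }h\in\mathcal K.\tag{B.5}$$
Write $a_n^0=a^{\zeta_n}$ and $\gamma_n^0=\gamma^{\zeta_n}$. By (C2) and dominated convergence, $\|e^{\theta z}d_n\|_{L^2}\to0$.

The difference $\nu_n(z,\cdot)-\nu^{\zeta_n}(z,\cdot)$ has one sign, so it equals $d_n(z)\pi_{n,z}$ for a probability measure $\pi_{n,z}$. When $d_n(z)=0$, take $\pi_{n,z}=\pi_z$. The fundamental theorem of calculus describes $\pi_{n,z}$ as follows.

- Outside the PH case, it is a mixture of the $\pi_{z'}$ with $z'$ between $\psi_n(z)$ and $z-\zeta_{n1}$.
- In the PH case, it is a mixture of the distributions proportional to $e^{-kS}\exp(-le^{-kS})G$, with $l$ between $\lambda e^{k\psi_n(z)}$ and $\lambda e^{k(z-\zeta_{n1})}-\zeta_{n2}$. For $l=\lambda e^{kz'}$ this distribution is $\pi_{z'}$. For $-|\zeta_{n2}|\le l\le0$ it is within $O(|\zeta_{n2}|)$ of $\lim_{z'\to-\infty}\pi_{z'}$.

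Consequently, $\pi_{n,z}\to\pi_z$ in total variation for each $z$. Uniformly in $z$, the measure $\pi_{n,z}$ is within $o(1)$ of a mixture of the $\pi_{z'}$. For fixed $K$ and large $n$, this mixture uses only $|z'|\ge K-1$ when $|z|\ge K$.

We shall prove the following bound, which implies the theorem:
$$\|e^{\theta z}d_n\|_{L^2}+|\beta_n-\beta_0|+|\Sigma_n-\Sigma_0|=O\{\|\Psi(\xi_n)\|\}.\tag{B.6}$$

**Step 2: Linearization.** Let $\rho_n\to0$ be any positive sequence for which
$$D_n=\frac{e^{\theta z}d_n}{\rho_n},\quad b_n=\frac{\beta_n-\beta_0}{\rho_n},\quad V_n=\frac{\Sigma_n-\Sigma_0}{\rho_n},\quad R_n=\frac{\Psi(\xi_n)}{\rho_n}$$
are bounded in their respective norms. Put $y_n(s,u)=\int e^{isz}D_n(z)\widehat\pi_{n,z}(u)\,dz$. Rearranging (6) gives the exact identity
$$a_n(s)\gamma_n(u-s\beta_n)=a_n^0(s)\gamma_n^0(u-s\beta_0)+\rho_n\{(\theta+is)y_n(s,u)+e_n(s,u)\},\tag{B.7}$$
where
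$$e_n=\rho_n^{-1}(e^{\rho_nu^\top V_nu/2}-1)\Phi_{H_n}-e^{u^\top\Sigma_nu/2}R_n.$$
The functions $\Phi_{H_n}$ are uniformly bounded. Hence, for each ball $\mathbb B'$,
$$\int_{\mathbb R}\int_{\mathbb B'}\frac{|e_n|^2}{\theta^2+s^2}\,du\,ds\le M_{\mathbb B'}(|V_n|^2+\|R_n\|^2).\tag{B.8}$$

Let $\Delta_n(s,v)=\rho_n^{-1}\{a_n(s)\gamma_n(v)-a_n^0(s)\gamma_n^0(v)\}$. By (B.7),
$$\Delta_n(s,v)=a_n^0(s)\frac{\gamma_n^0(v+s\rho_nb_n)-\gamma_n^0(v)}{\rho_n}+\{(\theta+is)y_n+e_n\}(s,v+s\beta_n),$$
so $\Delta_n$ is bounded in $L^2_{\rm loc}$.

Fix $\alpha,\chi\in C_c^\infty$ with $\int\alpha a_0=\int\chi\gamma_0=1$. Substitute $K_n=a_n^0\gamma_n^0+\rho_n\Delta_n$ in (B.1), divide by $\rho_n$, and integrate against $\alpha(s')\chi(v')$. The quadratic terms are $O(\rho_n)$, and so
$$\Delta_n(s,v)=a_0(s)\dot\gamma_n(v)+\dot a_n(s)\gamma_0(v)+o(1)\quad\text{in }L^2_{\rm loc}.\tag{B.9}$$
Here $\dot\gamma_n(v)=\int\alpha(s)\Delta_n(s,v)\,ds$ and $\dot a_n(s)=\int\chi(v)\{\Delta_n(s,v)-a_0(s)\dot\gamma_n(v)\}\,dv$. Both are bounded in $L^2_{\rm loc}$.

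Suppose that $(D_n,b_n,V_n,R_n)$ converges weakly to $(D,b,V,R)$. Since $\widehat\pi_{n,z}\to\widehat\pi_z$ boundedly, $\Delta_n$ converges weakly in $L^2_{\rm loc}$ to $e^{u^\top\Sigma_0u/2}\{L(D,b,V)-R\}$, evaluated at $u=v+s\beta_0$. Taking weak limits in (B.9) along a subsequence, and using $|\beta_n|=1$, we obtain
$$L(D,b,V)-R\in\mathcal N,\qquad b^\top\beta_0=0.\tag{B.10}$$

Now suppose that (B.6) fails, and let $\rho_n$ be its left side. Along a subsequence, $\|R_n\|\to0$ and the weak limits exist. Lemma B.2 and (B.10) give $b=0$, $V\beta_0=0$ and $D=e^{\theta z}hf_Z/\mu$ with $h\in\mathcal K$. Then $P_nV_nP_n=0$ gives $V=0$. Also, (B.5) gives $\int_0^1h^2f_Z=0$, so $D=0$. Therefore
$$b_n\to0,\qquad V_n\to0,\qquad D_n\rightharpoonup0,\qquad\|D_n\|_{L^2}\to1.$$
The remaining steps show that this is impossible.

**Step 3: Bounded frequencies.** We show that $y_n\to0$ in $L^2_{\rm loc}$. In that space we now have $\Delta_n(s,v)=(\theta+is)y_n(s,v+s\beta_n)+o(1)$. With the Schwartz function $\widetilde\alpha(y)=\int\alpha(s)(\theta+is)e^{isy}ds$, it follows that
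$$\dot\gamma_n(v)=\int D_n(z)\,\pi_{n,z}\{e^{iv^\top x}\widetilde\alpha(z+\beta_n^\top x)\}\,dz+o(1).$$
The kernel multiplying $D_n$ converges in $L^2(dz)$, and its norm is bounded uniformly in $v$. Since $D_n\rightharpoonup0$, we get $\dot\gamma_n\to0$ in $L^2_{\rm loc}$. Thus (B.9) becomes
$$(\theta+is)y_n(s,u)=\dot a_n(s)\gamma_0(u-s\beta_0)+o(1).$$
Integrating in $u$ gives, for band-limited $c$,
$$(\theta+is)\int e^{isz}D_n(z)\pi_{n,z}(c)\,dz=\dot a_n(s)\,\mu^{-1}E\{c(X)e^{(\theta+is)S}\}+o(1)\quad\text{in }L^2_{\rm loc}(ds).$$
By Plancherel's theorem and uniform approximation, this extends to all continuous $c$.

Fix $s_1$ and take $c$ from Lemma B.3(1) at $s_1$. The integral over $|z|\le K$ tends to zero boundedly, by weak convergence. The upper limit of the $L^2(ds)$ norm of the integral over $|z|>K$ is at most $M\sup_{|z|\ge K-1}|\pi_z(c)|$, which is small for large $K$. Hence $\dot a_n\to0$ in $L^2$ near $s_1$. Since $s_1$ is arbitrary, the claim follows.

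**Step 4: High frequencies.** Take $\mathbb B$ and $q$ from Lemma B.3(3), and write $\|\cdot\|_{\mathbb B}$ for the norm of $L^2(\mathbb B)$. Let $\Pi_{n,s}$ be the projection onto the orthogonal complement of $\gamma_n^0(\cdot-s\beta_0)$. Put
$$g_n(s)=\rho_n^{-1}\|\Pi_{n,s}\gamma_n(\cdot-s\beta_n)\|_{\mathbb B}.$$
Fix $r>0$, and let $s\ge r+1$ and $l\in[r,r+1]$. Applying $\Pi_{n,s}$ to (B.7) gives
$$|\theta+is|\,\|\Pi_{n,s}y_n(s,\cdot)\|_{\mathbb B}\le|a_n(s)|g_n(s)+\|e_n(s,\cdot)\|_{\mathbb B}.$$

Next evaluate (B.7) at $(s-l,u-l\beta_n)$. The same function $\gamma_n(u-s\beta_n)$ appears on the left. On the right, the argument of $\gamma_n^0$ is $u-s\beta_0-l\rho_nb_n$. Since the $a_n^0$ are uniformly bounded and the $\gamma_n^0$ are uniformly Lipschitz, applying $\Pi_{n,s}$ gives
$$|a_n(s-l)|g_n(s)\le Ml|b_n|+|\theta+i(s-l)|\,\|y_n(s-l,\cdot-l\beta_n)\|_{\mathbb B}+\|e_n(s-l,\cdot-l\beta_n)\|_{\mathbb B}.$$

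Square the two inequalities and link them by (7). Divide by $\theta^2+s^2\ge\theta^2+(s-l)^2$, and integrate in $s$. For fixed $r$, the terms in $b_n$ vanish in the limit, and so do the terms in $e_n$, by (B.8). Negative $s$ is treated in the same way. Plancherel's theorem then yields
$$\limsup_n\int_{|s|\ge r+1}\|\Pi_{n,s}y_n(s,\cdot)\|_{\mathbb B}^2\,ds\le M\kappa(r)\sup_{z}\ \sup_{|u|\ge r|\beta_0|/2-M}|\widehat\pi_z(u)|^2=:\iota(r)^2,$$
where $M$ does not depend on $r$. Under (C5)(a), $\iota(r)\to0$ because $\kappa(r)\to0$. Under (C5)(b), $\iota(r)\to0$ by Lemma B.3(2).

**Step 5: Conclusion.** By Plancherel's theorem for $L^2(\mathbb B)$-valued functions and Lemma B.3(3), for large $n$,
$$\int q\{y_n(s,\cdot)\}\,ds=2\pi\int D_n(z)^2\,q(\widehat\pi_{n,z})\,dz\ge2\pi q_0\|D_n\|_{L^2}^2.$$
By Step 3, the region $|s|\le r+1$ contributes $o(1)$ to the left side.

If $r$ is large and $|s|\ge r+1$, then $q$ is nonpositive on the span of $\gamma_n^0(\cdot-s\beta_0)$. Hence
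$$q\{y_n(s,\cdot)\}\le M\|y_n(s,\cdot)\|_{\mathbb B}\,\|\Pi_{n,s}y_n(s,\cdot)\|_{\mathbb B}.$$
Step 4 and the Cauchy–Schwarz inequality now give $2\pi q_0\le M\iota(r)$. This is false for large $r$, which proves (B.6). ∎

### B.3 Proof of Theorem 2.2

Define $\mathbb G_n(H)=\sqrt n(\widehat\Phi_H-e^{-u^\top\Sigma_0u/2}\Phi_H)$, so that $\widehat\Psi(\xi)=\Psi(\xi)+n^{-1/2}\mathbb G_n(H)$.

**Lemma B.4.** *Let $H$ and $H_n$ be nondecreasing and lie between $H_-$ and $H_+$.*

1. *$\sup_H\|\mathbb G_n(H)\|=O_p(1)$.*
2. *If $H_n\to H_0$ pointwise in probability, then $\|\mathbb G_n(H_n)-\mathbb G_n(H_0)\|=o_p(1)$.*
3. *$\mathbb G_n(H_0)$ converges in distribution to a centered Gaussian element $\mathbb G$ of $\mathcal H$.*

*Proof.* For $B\subset(0,\infty)$, put
$$N_{n,u}(B)=n^{-1}\sum_j\delta_jw(Y_j)^{-1}e^{iu^\top W_j}I(Y_j\in B).$$
Its mean $N_u$ is given by (4) and has no atoms. Let $U_{n,u}=\sqrt n(N_{n,u}-N_u)$ and $\varrho_n=\sqrt n(w/\widehat w-1)$. Then
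$$\mathbb G_n(H)(s,u)=(\theta+is)\int e^{(\theta+is)z}\Big\{U_{n,u}(H>z)+\int_{H>z}\varrho_n\,dN_{n,u}\Big\}dz.$$
By Plancherel's theorem, it suffices to study the expression in braces in $L^2\{e^{2\theta z}dz\,\phi(u)du\}$.

Since $T^*$ is unbounded, $P(Y-A\ge\tau)>0$. The Kaplan–Meier estimator is therefore uniformly root-n consistent and asymptotically linear on $[0,\tau)$, with bounded influence function (Andersen et al. 1993, Section IV.3). It vanishes from $\tau$ onward with probability tending to one. Also, $w(t)\ge P(C=\tau)\min(t,\tau)$. It follows that $\sup|\varrho_n|=O_p(1)$, and that $\varrho_n$ has total variation $O_p(1)$ on $[t_1,\infty)$ for each $t_1>0$. Moreover, up to a uniform $o_p(1)$ term, $\varrho_n$ is a normalized sum of bounded, centered, independent and identically distributed functions.

For a Vapnik–Chervonenkis class, the $j$th moment of the supremum of the empirical process is at most a constant times the $j$th moment of the envelope, for $j\ge2$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Apply this to the half-lines $B\subset B_z=\{H_+>z\}$. The second moments of $\sup_B|U_{n,u}(B)|$ and of $N_{n,0}(B_z)$ are both at most
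$$M\,E\big[I\{H_+(T^*)>z\}/w(T^*)\big].$$
By (C2), this bound is integrable against $e^{2\theta z}dz$. This proves (1). It also shows that the region $|z|>K$ is negligible for large $K$, uniformly in $H$.

For $|z|\le K$, the half-lines stay away from zero. Integration by parts then lets us replace $\int\varrho_n\,dN_{n,u}$ by $\int\varrho_n\,dN_u$, with an error of order $O_p(n^{-1/2})$ in norm. Part (3) follows from the central limit theorem in Hilbert space.

For (2), the endpoints of $\{H_n>z\}$ converge in probability to $H_0^{-1}(z)$, uniformly on $|z|\le K$. The term $\int_B\varrho_n\,dN_u$ is stochastically equicontinuous in the endpoint of $B$, because $|N_u|\le N_0$ and $N_0$ has no atoms. For each $u$, the same holds for $U_{n,u}(B)$ by the Donsker property. The fourth moments of its supremum are bounded uniformly in $u$ and $n$, so we may integrate in $u$. ∎

**Proof of Theorem 2.2 (1) and (2).** The true value $\xi_0$ lies in $\Xi$, and $\Psi(\xi_0)=0$. Hence
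$$\|\Psi(\widehat\xi)\|\le2n^{-1/2}\sup_H\|\mathbb G_n(H)\|+n^{-1}=O_p(n^{-1/2}).$$
Now apply Theorem 2.1 and Lemma B.1.

**Proof of Theorem 2.2 (3).** We adapt the projection argument for minimum distance estimators (Pollard 1980; Millar 1984). Let $\mathcal T$ be the closure in $\mathcal H$ of the real linear space
$$\{L(D,b,V)-N:\ D\in L^2,\ b^\top\beta_0=0,\ V=V^\top,\ N\in\mathcal N\}.$$
We first show that a dense set of directions in $\mathcal T$ can be reached within $\Xi$.

Take $h\in C_c^\infty(\mathbb R)$ with $h(0)=0$, and bounded measurable functions $B_1(s)$ and $B_2(v)$. For small $\iota>0$, the point
$$\xi_\iota=\Big(\frac{\beta_0+\iota b}{|\beta_0+\iota b|},\ H_0+\iota h\circ H_0,\ \Sigma_0+\iota V,\ a_0(1+\iota B_1),\ \gamma_0(1+\iota B_2)\Big)$$
lies in $\Xi$, by (C2) and (C4). Use the representation of Step 1 with $\zeta=0$. Dominated convergence, continuity of translations in $L^2_{\rm loc}$ and $a_0\in L^2$ give
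$$\Psi(\xi_\iota)/\iota\to L(e^{\theta z}hf_Z/\mu,\,b,\,V)-e^{-u^\top\Sigma_0u/2}a_0\gamma_0(B_1+B_2)\quad\text{in }\mathcal H.$$
The functions $e^{\theta z}hf_Z/\mu$ are dense in $L^2(\mathbb R)$.

To approximate a given $N\in\mathcal N$, we use the truncation device of Dirichlet form theory. Let $T_K$ be the projection of $\mathbb C$ onto the disc of radius $K$, and take $B_1=T_K(\dot a/a_0)$ and $B_2=T_K(\dot\gamma/\gamma_0)$. The map $T_K$ is odd and is a contraction, so
$$|B_1+B_2|\le|\dot a/a_0+\dot\gamma/\gamma_0|.$$
The resulting elements converge to $N$ as $K\to\infty$, by dominated convergence.

Thus every $L(D,b,V)-N$ is a limit of reachable directions with the same $b$. Theorem 2.1, applied along the paths, gives $|b|\le M\|L(D,b,V)-N\|$. Consequently, there is a bounded linear map $\ell:\mathcal T\to\mathbb R^p$ with $\ell\{L(D,b,V)-N\}=b$.

Write $\mathbb G_n=\mathbb G_n(H_0)$, and compare $\widehat\xi$ with $\xi_\iota$ at $\iota=n^{-1/2}$. By Lemma B.4(2), for each reachable direction $R$,
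$$\|\sqrt n\Psi(\widehat\xi)+\mathbb G_n\|\le\|R+\mathbb G_n\|+o_p(1).$$
On a compact subset of $\mathcal H$, finitely many reachable directions attain the distance to $\mathcal T$ to any given accuracy. Since $\mathbb G_n$ is tight,
$$\|\sqrt n\Psi(\widehat\xi)+\mathbb G_n\|\le\operatorname{dist}(\mathbb G_n,\mathcal T)+o_p(1).\tag{B.11}$$

Now consider deterministic $g_n\to g$ in $\mathcal H$ and $\xi_n\in\Xi$ such that
$$\|\sqrt n\Psi(\xi_n)+g_n\|\le\operatorname{dist}(g_n,\mathcal T)+o(1).$$
By (B.6), Step 2 applies with $\rho_n=n^{-1/2}$. By (B.10), every weak limit point satisfies $R\in\mathcal T$ and $b=\ell(R)$. Weak lower semicontinuity of the norm gives $\|R+g\|\le\operatorname{dist}(g,\mathcal T)$. Hence $R=-\Pi_{\mathcal T}g$, where $\Pi_{\mathcal T}$ is the orthogonal projection onto $\mathcal T$. Therefore $\sqrt n(\beta_n-\beta_0)\to-\ell(\Pi_{\mathcal T}g)$.

By a subsequence argument, this implication is uniform over $g_n$ in any compact set. Tightness and (B.11) then give
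$$\sqrt n(\widehat\beta-\beta_0)=-\ell(\Pi_{\mathcal T}\mathbb G_n)+o_p(1).\tag{B.12}$$
The result follows from Lemma B.4(3), with $\Omega=\operatorname{cov}\{\ell(\Pi_{\mathcal T}\mathbb G)\}$. None of $\mathcal T$, $\ell$ and $\mathbb G$ involves the choices in Stage 2.

**Proof of Theorem 2.2 (4).** Consider any sequence with $\|\Psi(\xi_n)\|\to0$. On a compact set of values of $z$, and for large $n$, we have $\nu^{\zeta_n}(z,\cdot)=\nu^0\{\psi_n^0(z),\cdot\}$. Outside the PH case, $\psi_n^0(z)=z-\zeta_{n1}$. In the PH case,
$$e^{k\psi_n^0(z)}=e^{k(z-\zeta_{n1})}-\zeta_{n2}/\lambda.$$
Since $f_Z$ is locally bounded below, (B.6) shows that $\psi_n-\psi_n^0$ is $O\{\|\Psi(\xi_n)\|\}$ in $L^2_{\rm loc}$.

For a nondecreasing function $g$, the integrals $\int\{g(z)-z\}^2dz$ and $\int\{g^{-1}(z)-z\}^2dz$ both equal twice the integral of $|z-z'|$ over the region between the graph and the diagonal. Apply this to $g=\psi_n\circ(\psi_n^0)^{-1}$, which tends to the identity locally uniformly. After enlarging the interval, we obtain the same local bound for $H_n\circ H_0^{-1}-(\psi_n^0)^{-1}$. Since $\|\Psi(\widehat\xi)\|=O_p(n^{-1/2})$, the assertion follows. ∎

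### B.4 Proof of Theorem 2.3

Set $\zeta_1=0$, remove the constant function from $\mathcal K$, and take $\dot a=0$ in the definition of $\mathcal N$. Four changes to the preceding proofs are needed.

First, the proof of Lemma B.1 gives $H=\sigma H_0+c$ and $\beta=\sigma\beta_0$. Since $a_n=a_0$, the function $Ee^{(\theta+is)(\sigma\epsilon+c)}$ is proportional to $a_0(s)$. Hence $\sigma\epsilon+c$ has distribution $F$, so $\sigma=1$ and $c=0$.

Second, Lemma B.2 gives $V\beta_0=0$, $b=\sigma\beta_0$ and $h(z)=c_0+\sigma z+c_2e^{-kz}$, with the last term present only in the PH case. Because $\dot a=0$ and $V\beta_0=0$, the constraint on $\chi$ in that proof can now be dropped. So (B.2) holds for $c=1$, which gives $c_0+\sigma y\in\operatorname{span}(m)$. A positive nonconstant function on $\mathbb R$ is not affine, so $c_0=\sigma=0$. This replaces the use of $b^\top\beta_0=0$.

Third, $\Delta_n$ is now $a_0(s)$ times a function of $v$. The first part of (B.10) therefore holds with the smaller space $\mathcal N$. In Step 4, take
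$$g_n(s)=\rho_n^{-1}\|\gamma_n(\cdot-s\beta_n)-\gamma_n^0(\cdot-s\beta_0)\|_{\mathbb B}.$$
Since $a_n=a_n^0=a_0$, both inequalities of that step hold with the identity in place of $\Pi_{n,s}$. Step 5 then applies with $q(y)=\int_{|u|\le1}|y|^2du$, and (C5) is not used.

Finally, in the proof of normality, use the paths with $\beta_0+\iota b$, with $b$ and $h(0)$ unrestricted, and with $B_1=0$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* 15, 513–540.

Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica* 70, 2035–2051.

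Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *J. Amer. Statist. Assoc.* 87, 1040–1050.

Chen, L.-P. (2020). Semiparametric estimation for the transformation model with length-biased data and covariate measurement error. *J. Stat. Comput. Simul.* 90, 420–442. arXiv:1812.10758.

Cheng, S. C. and Wang, N. (2001). Linear transformation models for failure time data with covariate measurement error. *J. Amer. Statist. Assoc.* 96, 706–716.

Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* 188, 22–39.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

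Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64, 103–137.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. *J. Amer. Statist. Assoc.* 95, 1209–1219.

Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. *Ann. Statist.* 36, 686–718.

Millar, P. W. (1984). A general approach to the optimality of minimum distance estimators. *Trans. Amer. Math. Soc.* 286, 377–418.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* 48, 829–838.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22, 2031–2050.

Pollard, D. (1980). The minimum distance method of testing. *Metrika* 27, 43–70.

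Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 177–186.

Shen, Y., Ning, J. and Qin, J. (2009). Analyzing length-biased data with semiparametric transformation and accelerated failure time models. *J. Amer. Statist. Assoc.* 104, 1192–1202.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61, 123–137.

Sinha, S. and Ma, Y. (2014). Semiparametric analysis of linear transformation models with covariate measurement errors. *Biometrics* 70, 21–32.

Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. *J. Amer. Statist. Assoc.* 111, 1301–1312.

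Sudheesh, K. K., Mathew, D. C., Mathew, L. and Xie, M. (2022). Semiparametric transformation model with measurement error in covariates: an instrumental variable approach. arXiv:2204.12724.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
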